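# Self-Calibration of the Pile-up Model through Gaussian Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fluorescence lifetime measurements one observes the minimum of a random number of noisy lifetimes. Nonparametric methods for this pile-up model take the law of that number as known, or obtain it from additional data. We show that Gaussian measurement errors make this unnecessary. Under a moment condition, the law of the minimum determines the law of the number of photons, the lifetime law and the noise variance. For bounded lifetimes and a known noise variance, the minimax rate is $n^{-1/2+\Theta(1/\ln\ln n)}$ for the generating function of the number of photons, and $n^{-1/2}\exp\{(1+o(1))\sqrt{\ln n}\}$ for a Poisson parameter. For unbounded lifetimes the last exponent is of order $\sqrt{\ln n\,\ln\ln n}$. With exponential errors, the Poisson parameter is not even identifiable.

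## 1 Introduction

This paper asks whether piled-up observations reveal how much they have been piled up. An observation is the smallest of $N$ independent lifetimes, each corrupted by an additive error, and $N$ is random and unobserved. In Time-Correlated Single-Photon Counting (TCSPC), $N$ is the number of photons that reach the detector after a laser pulse, of which only the earliest is timed.

Comte and Rebafka (2010) estimate the lifetime density in this model. They correct the pile-up effect by weighting the order statistics and remove the errors by Fourier deconvolution. Cycles without a photon are discarded, and the law of $N$, which determines the weights, is assumed known. If $N$ is Poisson and the empty cycles are counted, their frequency gives the Poisson parameter, as in the classical correction of Coates (1968). We study what can be done with the arrival times alone.

Without measurement errors nothing can be done, since any law of $N$ explains the data once the lifetime law is adjusted. Our main finding is that Gaussian errors remove this ambiguity. The law of $N$ can then be estimated at a nearly parametric rate, although the lifetime density is nonparametric and its own rate is logarithmic. We also show that the parametric rate is unattainable, and we determine the size of the loss.

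Earlier results use other sources of information. Rebafka et al. (2011) derive information bounds for parametric pile-up models, and Jorgensen and Johnson (2026) develop a parametric efficiency theory for detectors with dead time. In first-price auctions, Guerre and Luo (2019) recover the law of the number of bidders from the winning bid, using jumps of its density that come from the dependence of the bids on $N$. Here the lifetimes are independent of $N$ and the observed density is analytic. Without pile-up, Schwarz and Van Bellegem (2010) identify the variance of a Gaussian error from a restriction on the support of the signal.

The closest idea comes from signal processing, where a nonlinear distortion of a band-limited signal is corrected by suppressing the energy outside the band (Doğançay, 2005). Our model has no empty band, and the rates result from a competition between two rapidly decaying spectra. Exponents of order $1/\ln\ln$ also occur in the comparison of distances between Gaussian mixtures by Jung and Gao (2026), who use related polynomial tools. To our knowledge, the identifiability result and the rates below are new.

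Section 2 treats identifiability and its dependence on the noise. Section 3 gives the minimax rates and returns to the estimation of the lifetime density. The proofs are collected in Section 4.

## 2 Identifiability of the Pile-up Model

### 2.1 The model

Let $Y_1,Y_2,\dots$ be lifetimes with law $P$ on $[0,\infty)$ and let $\eta_1,\eta_2,\dots$ be errors with density $f_\eta$. Let $N\ge1$ have generating function $M(u)=\mathbb E(u^N)$. All these variables are independent. We observe $n$ independent copies of
$$Z=\min\{Y_1+\eta_1,\dots,Y_N+\eta_N\}.$$
If $F$ and $f$ are the distribution function and the density of $Y_1+\eta_1$, those of $Z$ are
$$G=\psi(F),\qquad g=\psi'(F)f,\qquad\text{where }\ \psi(u)=1-M(1-u).$$

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $v^*(\xi)=\int e^{-i\xi x}v(x)\,dx$. The Hellinger distance is given by $H^2(g,\tilde g)=\int(\sqrt g-\sqrt{\tilde g})^2$. A tilde always refers to a second value of the parameters.

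**Main example.** Let $N$ be Poisson with parameter $\mu$, conditioned to be positive. With $p=1-e^{-\mu}$, $\Lambda=\mu F$ and $\lambda=\mu f$, we have
$$G=\frac{1-e^{-\Lambda}}p,\qquad \Lambda=-\ln(1-pG),\qquad \lambda=\frac{pg}{1-pG}.\tag{1}$$

### 2.2 Gaussian measurement errors

**Theorem 2.1.** *Consider all triples $(\sigma,M,P)$ such that $\eta_1\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, $P$ is a law on $[0,\infty)$, and $\mathbb E(N^{1+\alpha})<\infty$ for some $\alpha>0$. On this set the map $(\sigma,M,P)\mapsto G$ is injective.*

**Remark 2.1.** Neither positivity nor the moment condition can simply be dropped. Recall that the minimum and maximum of $X_1,X_2$ are $(X_1+X_2)/2\mp|X_1-X_2|/2$, and that the two terms are independent for i.i.d. normal variables.

For positivity, take $\sigma=1$. The choices $N=2$, $Y_1\sim\mathcal N(0,1)$ and $N=1$, $Y_1\sim-|\mathcal N(0,1)|$ give the same $G$.

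For the moment condition, take $\sigma^2=1/2$ and $Y_1\sim|\mathcal N(0,1/2)|$, so that $F=\Phi^2$. With $M(u)=1-\sqrt{1-u}$ we get $G=\Phi$, as we do for $\sigma=1$, $N=1$, $Y_1=0$.

### 2.3 Role of the noise distribution

In the Poisson case, identifiability has a short explanation, and it fails for less regular errors.

**Proposition 2.1.** *Consider the main example.*

*(i) Assume that $\int|f_\eta^*(\xi)|e^{c|\xi|}d\xi<\infty$ for all $c>0$. Then $G$ extends to an entire function, and $1/(1-e^{-\mu})$ is the only complex value that it omits. Hence $G$ determines $\mu$, even if $f_\eta$ is unknown.*

*(ii) Assume that $\eta_1$ is exponential, or is the sum of two independent exponential variables with rates $\nu$ and $\tau\ge2\nu$. For every $\mu$, every lifetime density $f_Y$ and every $\tilde\mu>\mu$, there is a density $\tilde f_Y$ on $[0,\infty)$ such that $\tilde G=G$.*

Part (ii) covers both noise laws in the simulations of Comte and Rebafka (2010), so outside knowledge of $\mu$ is indispensable there. Adding an independent Gaussian jitter, however small, changes this. The positive part of the error can then be absorbed into the lifetime, and Theorem 2.1 applies.

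## 3 Estimation of the Pile-up Distortion

From now on the errors are Gaussian with known variance. By a change of scale we take $\sigma=1$.

### 3.1 Estimation procedures

For $T>0$, let $\mathcal B_T$ be the set of all laws on $[0,T]$. Let $\mathcal U_T\supset\mathcal B_T$ be the set of all laws on $[0,\infty)$ with mean at most $T$. The second class accommodates the exponential mixtures used in fluorescence.

Let $\hat G_n$ be the empirical distribution function. A *minimum distance estimator* is a measurably chosen point of the parameter set that minimizes $\|G-\hat G_n\|_\infty$ up to $1/n$. Massart (1990) gives $\mathbb P(\sqrt n\|\hat G_n-G\|_\infty>t)\le2e^{-2t^2}$. Hence the fitted distribution function $\hat G$ satisfies
$$\mathbb P\Big(\|\hat G-G\|_\infty>3\sqrt{\ln n/n}\Big)\le2n^{-2}.\tag{2}$$
In the Poisson case we also use the *maximum likelihood estimator*, which maximizes $\prod_i g(Z_i)$ jointly in $(\mu,P)$.

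### 3.2 Rate of convergence for an unknown generating function

For $0<a<1<b$, let $\mathcal M_{a,b}$ be the set of generating functions with $\mathbb P(N=1)\ge a$ and $\mathbb E(N)\le b$. Equivalently, $a\le M'\le b$ on $[0,1]$. Both unknowns are now infinite dimensional.

**Theorem 3.1.** *For $n$ large enough,*
$$n^{-\frac12+\frac1{3\ln\ln n}}\ \le\ \inf_{\hat M}\ \sup_{M\in\mathcal M_{a,b},\,P\in\mathcal B_T}\Big(\mathbb E\sup_{[0,1]}|\hat M-M|^2\Big)^{1/2}\ \le\ n^{-\frac12+\frac{22}{\ln\ln n}}.$$
*The minimum distance estimator satisfies the upper bound.*

### 3.3 Rates of convergence for the Poisson parameter

Fix $0<\mu_0<\mu_1$. The key result is a quantitative form of Proposition 2.1(i).

**Proposition 3.1.** *Let $\mu,\tilde\mu\in[\mu_0,\mu_1]$, $d=|\mu-\tilde\mu|>0$ and $L=\ln(1/d)$. As $d\to0$, uniformly in the parameters,*
$$H(g,\tilde g)\ge d\,\exp\{-(1+o(1))\sqrt{2L}\}\qquad\text{for }P,\tilde P\in\mathcal B_T,\tag{3}$$
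$$\|G-\tilde G\|_\infty\ge d\,\exp\{-(1+o(1))\sqrt{2L\ln L}\}\qquad\text{for }P,\tilde P\in\mathcal U_T.\tag{4}$$

For a class $\mathcal P$ of lifetime laws, define the minimax risk
$$R_n(\mathcal P)=\inf_{\hat\mu}\ \sup_{\mu\in[\mu_0,\mu_1],\,P\in\mathcal P}\big(\mathbb E(\hat\mu-\mu)^2\big)^{1/2}.$$

**Theorem 3.2.** *(i) For bounded lifetimes,*
$$R_n(\mathcal B_T)=n^{-1/2}\exp\big\{(1+o(1))\sqrt{\ln n}\big\}.$$
*The maximum likelihood estimator over $[\mu_0,\mu_1]\times\mathcal B_T$ attains this rate.*

*(ii) For lifetimes with bounded mean and $n$ large enough,*
$$n^{-1/2}\exp\big\{\tfrac15\sqrt{\ln n\,\ln\ln n}\big\}\le R_n(\mathcal U_T)\le n^{-1/2}\exp\big\{(1+o(1))\sqrt{\ln n\,\ln\ln n}\big\}.$$
*The minimum distance estimator satisfies the upper bound.*

Counting the empty cycles gives the rate $n^{-1/2}$. The exponential factors are therefore the price of losing that count.

Informally, they arise as follows. By (1), changing $\mu$ by $d$ while keeping $G$ fixed perturbs $\lambda$ by a multiple of $d\lambda e^\Lambda$. The spectrum of $\lambda e^\Lambda$ decays like $\exp(-\xi\sqrt{2\ln\xi})$, far more slowly than that of a Gaussian mixture. A change of $P$ can absorb the perturbation only up to a frequency $\omega$, where $\omega^2\approx\ln n/\ln\ln n$ for $\mathcal B_T$ and $\omega^2$ is of order $\ln n$ for $\mathcal U_T$. What remains becomes visible when $d\exp(-\omega\sqrt{2\ln\omega})$ exceeds $n^{-1/2}$.

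**Remark 3.1.** The constant in the exponent is exact in Theorem 3.2(i). In Theorems 3.1 and 3.2(ii) we determine only the order of the exponent. All these results are asymptotic, and the $o(1)$ terms depend on $T,\mu_0,\mu_1$. We make no claim about computation or finite-sample performance.

### 3.4 Estimation of the lifetime density

Let $w_\mu(u)=p/(\mu(1-pu))$, and let $\hat\mu$ be the minimum distance estimator over $[\mu_0,\mu_1]\times\mathcal U_T$. Inserting it into the deconvolution estimator of Comte and Rebafka (2010) gives
$$\hat f_\omega(x)=\frac1{2\pi}\int_{-\omega}^{\omega}e^{i\xi x+\xi^2/2}\ \frac1n\sum_{j=1}^ne^{-i\xi Z_{(j)}}w_{\hat\mu}(j/n)\,d\xi,$$
where $Z_{(1)}\le\dots\le Z_{(n)}$ are the ordered observations.

**Proposition 3.2.** *Let $r,K>0$ and $\omega^2=\ln n-(\ln n)^{2/3}$. Uniformly over $\mu\in[\mu_0,\mu_1]$ and over laws in $\mathcal U_T$ whose density satisfies $\int(1+\xi^2)^r|f_Y^*(\xi)|^2d\xi\le K$,*
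$$\mathbb E\|\hat f_\omega-f_Y\|_2^2\le(1+o(1))\frac K{2\pi}(\ln n)^{-r}.$$

To first order, including the constant, this is what their Proposition 3.1 yields on this class when $\mu$ is known.

## 4 Proofs

The letters $c,C$ denote positive constants. They may depend on $T,a,b,\mu_0,\mu_1$ and on the auxiliary numbers $\beta,\gamma$ below. Since $|\phi(x+iy)|=e^{y^2/2}\phi(x)$, integration along horizontal half-lines gives, for standard Gaussian errors and any $P$,
$$|f(x+iy)|\le e^{y^2/2}f(x),\quad |F(x+iy)|\le e^{y^2/2}F(x),\quad|1-F(x+iy)|\le e^{y^2/2}(1-F(x)).\tag{5}$$

### 4.1 Proof of Theorem 2.1

Take two triples with the same $G$, and a common $\alpha\in(0,1]$. For $u\in[0,1]$,
$$0\le Nu-1+(1-u)^N\le\min\{Nu,(Nu)^2\}\le(Nu)^{1+\alpha}.$$
Hence $G=mF+O(F^{1+\alpha})$ with $m=\mathbb E(N)$. For every $t\ge0$,
$$P([0,t])\,\Phi(-(x+t)/\sigma)\le F(-x)\le\Phi(-x/\sigma).$$
It follows that $x^{-2}\ln G(-x)\to-1/(2\sigma^2)$ as $x\to\infty$. Thus $\sigma=\tilde\sigma$, and we may take $\sigma=1$.

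Put $h=mP-\tilde m\tilde P$. By Fubini's theorem,
$$V(x):=e^{x^2/2}(mF-\tilde m\tilde F)(-x)=\int_0^\infty e^{-xt}\phi(t)\,h([0,t])\,dt .$$
So $V$ extends to a bounded analytic function on $\operatorname{Re}z\ge0$. Moreover, $G=\tilde G$ gives $V(x)=O(e^{-\alpha x^2/2})$ as $x\to\infty$.

For each $c>0$, the function $e^{cz}V(z)$ is of exponential type in the half-plane. It is bounded on the imaginary axis and on the positive real axis. By the Phragmén–Lindelöf principle it is bounded in both quadrants, and hence by $\sup_y|V(iy)|$ in the half-plane. Letting $c\to\infty$ gives $V=0$, so $h=0$ by uniqueness of the Laplace transform.

Comparing total masses gives $m=\tilde m$, and then $P=\tilde P$. Since $F$ takes every value in $(0,1)$, we get $M=\tilde M$. $\Box$

### 4.2 Proof of Proposition 2.1

(i) By Fourier inversion $f$ is entire, and so is $F$. By (1), $G$ is a nonconstant entire function that omits $1/p$. By Picard's little theorem it omits no other value.

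(ii) Let $c=\tilde p/p>1$ and $\chi(t)=-\ln(1-c+ce^{-t})$. This function maps $[0,\mu]$ onto $[0,\tilde\mu]$ and satisfies
$$\chi'>1,\qquad\chi''=\chi'(\chi'-1)>0,\qquad\chi'''=\chi''(2\chi'-1)>0.$$
By (1), $\tilde\Lambda=\chi(\Lambda)$ gives $\tilde G=G$. It remains to write $\tilde\lambda=\chi'(\Lambda)\lambda$ as $\tilde\mu\,\tilde f_Y*f_\eta$.

For exponential noise with rate $\nu$, convolution with $f_\eta$ is inverted by $(\nu+\partial)/\nu$, and
$$(\nu+\partial)\tilde\lambda=\chi'(\Lambda)\nu\mu f_Y+\chi''(\Lambda)\lambda^2\ge0.$$
In the second case the inverse is $(\nu+\partial)(\tau+\partial)/(\nu\tau)$, and
$$(\nu+\partial)(\tau+\partial)\tilde\lambda=\chi'(\Lambda)\nu\tau\mu f_Y+\chi''(\Lambda)\lambda\{(\nu+\tau)\lambda+3\lambda'\}+\chi'''(\Lambda)\lambda^3.$$
Here $\nu\lambda+\lambda'\ge0$, as it is a positive multiple of the convolution of $f_Y$ with an exponential density. So the term in braces is at least $(\tau-2\nu)\lambda\ge0$.

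In both cases the resulting $\tilde f_Y$ is nonnegative, integrable and zero on $(-\infty,0)$. Its integral is one because $\int\tilde\lambda=\tilde\mu$. $\Box$

### 4.3 Proof of the upper bound in Theorem 3.1

Suppose that $\|G-\tilde G\|_\infty\le\varepsilon$ with $\varepsilon$ small. Put $\ell=\ln(1/\varepsilon)$, $k=\lceil3\ell/\ln\ell\rceil$, $d=\|F-\tilde F\|_\infty$ and $\Delta=M-\tilde M$. We show that
$$d+\sup_{[0,1]}|\Delta|\le C\ell^6e^{14k}\varepsilon.\tag{6}$$
For $\varepsilon=3\sqrt{\ln n/n}$ we have $14k\sim21\ln n/\ln\ln n$. The loss is bounded, so (2) and (6) give the result.

We use the following fact twice. If $u$ is analytic and bounded by a fixed constant in the unit disc, and $|u|\le\tau$ on $[0,1/2]$ with $\tau\ge\varepsilon$, then
$$|u'|\le C\ell^2\tau\quad\text{and}\quad|u''|\le C\ell^4\tau\qquad\text{on }[0,1/2].\tag{7}$$
Indeed, truncate the Taylor series at degree $\lceil2\ell\rceil$. The remainder and its first two derivatives are $O(\varepsilon)$ on $[0,1/2]$, and Markov's inequality for polynomials applies to the truncated series.

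*Step 1: the right tail.* Translate both lifetime laws to $[-T,0]$. Then $S=1-F$ and $\tilde S=1-\tilde F$ are at most $\frac12e^{-x^2/2}$ for $x\ge0$. The hypothesis reads
$$|\tilde M(\tilde S)-\tilde M(S)-\Delta(S)|\le\varepsilon.\tag{8}$$
As $S$ takes every value in $(0,1)$, we get $|\Delta|\le\varepsilon+bd$ on $[0,1]$. It therefore suffices to bound $d$, and we may assume $d\ge\varepsilon$.

Let $x\ge0$. From (7) for $\Delta$, together with (8), $\Delta(0)=0$ and $\tilde M'\ge a$, we obtain
$$|\tilde S-S|\le C(\ell^2de^{-x^2/2}+\varepsilon).$$
Write $\pi_1=M'(0)$. Since $\tilde M''\le C$ on $[0,1/2]$,
$$\tilde M(\tilde S)-\tilde M(S)=\tilde\pi_1(\tilde S-S)+O(e^{-x^2/2}|\tilde S-S|).$$
By (7) we also have $\Delta(S)=(\pi_1-\tilde\pi_1)S+O(\ell^4de^{-x^2})$. Hence $U=\tilde\pi_1\tilde S-\pi_1S$ satisfies $|U(x)|\le C(\ell^4de^{-x^2}+\varepsilon)$. By (5) we may apply (7) to $U(x+\cdot)$, which gives
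$$|U'(x)|\le C\ell^6(de^{-x^2}+\varepsilon),\qquad x\ge0.$$

*Step 2: extrapolation.* We have $-U'=\phi V$, where
$$V(x)=\int e^{xt-t^2/2}\,d(\tilde\pi_1\tilde P-\pi_1P)(t).$$
Let $R=\sqrt{6k}$. By Step 1, $|V|\le\tau:=C\ell^6(de^{-3k}+\varepsilon e^{12k})$ on $[R,2R]$.

Let $Q$ be the Taylor polynomial of $V$ at $0$ of degree $k-1$. Then $|V-Q|(x)\le2(T|x|)^ke^{T|x|}/k!$. The supremum of this bound on $[R,2R]$ and its integral against $\phi$ are both at most $C^k/\sqrt{k!}$. This is less than $\varepsilon$, because $\frac12k\ln k\sim\frac32\ell$.

In particular $|Q|\le2\tau$ on $[R,2R]$. Comparison with the Chebyshev polynomial of that interval gives, for all real $x$,
$$|Q(x)|\le2\tau(6+4|x|/R)^k\le2\tau\,6^ke^{2k|x|/(3R)}.$$
Thus $\int|Q|\phi\le4\tau\,6^ke^{k/27}\le4\tau e^{2k}$. Since $U(+\infty)=0$,
$$\|U\|_\infty\le\int|V|\phi\le C\ell^6(de^{-k}+\varepsilon e^{14k}).$$
Finally, $\tilde\pi_1(\tilde S-S)=U-U(-\infty)S$, so $ad\le2\|U\|_\infty$. As $\ell^6e^{-k}\to0$, the term in $d$ can be absorbed on the left. This proves (6). $\Box$

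### 4.4 Proof of Proposition 3.1

Fix $\beta\in(0,1/4)$ for the class $\mathcal B_T$ and $\beta<0$ for the class $\mathcal U_T$. Define
$$v(x)=\lambda(x)e^{\Lambda(x)}e^{\beta x^2},\qquad W(x)=(\tilde\lambda-\lambda)(x)\,e^{\beta x^2}.$$
The following lemma is proved at the end of this subsection.

**Lemma 4.1.** *As $\omega\to\infty$, uniformly in $(\mu,P)$, there is a frequency $\xi_\omega=(1+o(1))\omega$ such that*
$$|v^*(\xi_\omega)|\ge\exp\{-(1+o(1))\,\omega\sqrt{2\ln\omega}\}.$$

Put $\delta=\tilde p/p-1$, so that $cd\le|\delta|\le Cd$. Let $\varepsilon=\|G-\tilde G\|_\infty$ and $s=(1-2\beta)^{-1/2}$, and fix $\gamma\in(0,1)$. Completing the square gives
$$W^*(\xi)=e^{-s^2\xi^2/2}V(\xi),\qquad V(\xi)=s\int e^{-is^2t\xi+(s^2-1)t^2/2}\,d(\tilde\mu\tilde P-\mu P)(t).\tag{9}$$
In both cases we show that $W^*$ is close to $\delta v^*$, and then choose a frequency at which $W^*$ is much the smaller of the two.

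*Proof of (4).* Since $1-pG\ge e^{-\mu_1}$, Taylor's formula in (1) yields
$$\|\tilde\Lambda-\Lambda-\delta(e^\Lambda-1)\|_\infty\le C(\varepsilon+d^2).$$
As $\beta<0$, integration by parts gives
$$|W^*(\xi)-\delta v^*(\xi)|\le C(1+|\xi|)(\varepsilon+d^2).$$
Take $\omega=(1+\gamma)\sqrt{2L}/s$. Here $s<1$, so $|V|\le2\mu_1$, and (9) gives $|W^*(\xi_\omega)|\le d^{1+\gamma}$ for small $d$. By Lemma 4.1,
$$C\sqrt L\,(\varepsilon+d^2)\ge d\exp\{-(1+o(1))\,\omega\sqrt{2\ln\omega}\}-d^{1+\gamma}.$$
Now $\omega\sqrt{2\ln\omega}\sim(1+\gamma)s^{-1}\sqrt{2L\ln L}=o(L)$, so the terms $d^2$ and $d^{1+\gamma}$ are negligible. Since $\gamma$ and $|\beta|$ can be arbitrarily small, (4) follows.

*Proof of (3).* Write $H=H(g,\tilde g)$ and recall that $\varepsilon\le H$. We may assume $H\le d$. The last formula in (1) gives
$$|\tilde\lambda-\lambda-\delta\lambda e^\Lambda|\le C\{|\tilde g-g|+(\varepsilon+d^2)g\}.$$
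Since $\beta<1/4$, we have $\int(g+\tilde g)e^{2\beta x^2}dx\le C$. The Cauchy–Schwarz inequality then gives $\int|\tilde g-g|e^{\beta x^2}dx\le CH$. Therefore
$$\|W^*-\delta v^*\|_\infty\le C(H+d^2),\qquad\|W^*\|_\infty\le Cd.\tag{10}$$

Let $k=\lceil2(1+\gamma)L/\ln L\rceil$, and let $Q$ be the Taylor polynomial of $V$ at $0$ of degree $k-1$. As $1<s^2<2$, for small $d$ and all real $\xi$,
$$e^{-s^2\xi^2/2}|V-Q|(\xi)\le C\frac{(2T|\xi|)^ke^{-\xi^2/2}}{k!}\le C\frac{(2T)^k}{\sqrt{k!}}\le d^{1+\gamma/2}.\tag{11}$$

We use the restricted range inequality of Mhaskar and Saff (1984). If a polynomial $\Pi$ of degree at most $k$ satisfies $|\Pi(x)|e^{-x^2/2}\le1$ on $\mathbb R$, then with $r=\sqrt{2k}$,
$$|\Pi(x)|e^{-x^2/2}\le\exp\Big(-\int_r^x\sqrt{t^2-r^2}\,dt\Big),\qquad x\ge r.$$
This is the maximum principle on $\mathbb C\setminus[-r,r]$ for the subharmonic function
$$\ln|\Pi(z)|-\operatorname{Re}\Big(\frac{z^2}2-\int_r^z\sqrt{t^2-r^2}\,dt\Big),$$
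which is nonpositive on $[-r,r]$ and bounded above at infinity.

By (9)–(11), the inequality applies to $\Pi(x)=Q(x/s)/(Cd)$. With $\omega=(1+\gamma)\sqrt{2k}/s$, we get
$$|W^*(\xi_\omega)|\le Cde^{-ck}+d^{1+\gamma/2}.$$
On the other hand, $\omega\sqrt{2\ln\omega}\sim2(1+\gamma)^{3/2}s^{-1}\sqrt L=o(k)$. So $|W^*(\xi_\omega)|=o(|\delta v^*(\xi_\omega)|)$ by Lemma 4.1, and (10) yields
$$H\ge d\exp\{-(1+o(1))\,2(1+\gamma)^{3/2}s^{-1}\sqrt L\}.$$
Letting $\gamma\downarrow0$ and $\beta\uparrow1/4$, so that $s\uparrow\sqrt2$, proves (3). $\Box$

*Proof of Lemma 4.1.* The argument follows the ideas of Wiman–Valiron theory (see Hayman, 1974), with horizontal lines in place of circles. All limits below hold along arbitrary sequences of parameters $(\mu,P)$, which gives the uniformity.

Let $A(y)=\sup_x|\Lambda(x+iy)|$. By (5) and the three lines theorem, $\ln A$ is finite and convex. It is even, and hence nondecreasing on $[0,\infty)$.

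*Step 1: growth of $A$.* By (5), $A(y)\le\mu_1e^{y^2/2}$. For a lower bound, write
$$\lambda(iu)=e^{u^2/2}J(u),\qquad J(u)=\mu\int e^{iut}\phi(t)\,dP(t).$$
Because $P$ lives on $[0,\infty)$, the entire function $J$ is bounded by $\mu_1$ in the upper half-plane. Also $J(i)\ge c$, since $P([0,2T])\ge1/2$. The Poisson–Jensen inequality gives
$$\frac1\pi\int_{\mathbb R}\ln\frac{\mu_1}{|J(u)|}\,\frac{du}{1+u^2}\le\ln\frac{\mu_1}{J(i)}\le C.$$
The integrand is nonnegative. So for large $y$, some $u\in[y-\sqrt y,\,y-1]$ satisfies $|J(u)|\ge\exp(-Cy^{3/2})$. Cauchy's estimate gives $A(y)\ge|\lambda(iu)|$, and thus
$$\ln A(y)=(1+o(1))\,y^2/2.$$
By convexity, the one-sided derivatives of $\ln A$ are $(1+o(1))y$. Consequently
$$A(y+t/y)/A(y)\to e^t\qquad\text{locally uniformly in }t\in\mathbb R.\tag{12}$$

*Step 2: a point where $v$ is large.* By (5) and $\mathbb E|Y_1+\eta_1|\le T+1$,
$$|\Lambda(x+iy)|\le\mu_1+Ce^{y^2/2}/|x|.$$
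So for large $y$ the supremum $A(y)$ is attained at some $z_0=x_0+iy$ with $|x_0|\le e^{o(y^2)}$. In particular $|z_0|^2=o(A(y))$.

By (12), the entire functions $\zeta\mapsto\Lambda(z_0+\zeta/y)/\Lambda(z_0)$ are locally bounded as $y\to\infty$. Any limit $\Psi$ satisfies $|\Psi(\zeta)|\le e^{\operatorname{Im}\zeta}$ and $\Psi(0)=1$. Liouville's theorem gives $\Psi(\zeta)=e^{-i\zeta}$. Hence these functions converge locally uniformly to $e^{-i\zeta}$, and their derivatives converge too.

Take $z_1=z_0+\zeta/y$ with $\zeta=\arg\Lambda(z_0)\in[0,2\pi)$. Then $\operatorname{Re}\Lambda(z_1)\sim A(y)$, $|\lambda(z_1)|\sim yA(y)$ and $|\beta z_1^2|=o(A(y))$. Therefore
$$\sup_x\ln|v(x+iy)|\ge(1-o(1))A(y).\tag{13}$$

*Step 3: passage to the spectrum.* Define
$$B(y)=\sup_{\xi\ge0}\{\ln|v^*(\xi)|+y\xi\},$$
and note that $|v^*|$ is even. By (5),
$$|v(x+iy)|\le\lambda(x)e^{\beta x^2}\exp\{A(y)+Cy^2\}.$$
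The function $\lambda(x)e^{\beta x^2}$ vanishes at infinity and has integral at most $C$. Shifting the line of integration in $v^*$ gives $B(y)\le A(y)+C(1+y^2)$. Since $B$ is finite for every $y\ge0$, its defining supremum is attained.

Conversely, Fourier inversion gives
$$|v(x+iy)|\le\frac1\pi\int_0^\infty|v^*(\xi)|e^{y\xi}d\xi\le y^2e^{B(y+y^{-2})}.$$
Together with (12) and (13), these bounds show that $B(y)\sim A(y)$.

Given $\omega$, choose $y$ with $yA(y)=\omega$. By Step 1, $y\sim\sqrt{2\ln\omega}$. Let $\xi_\omega$ attain $B(y)$. For each fixed real $t$,
$$B(y+t/y)\ge B(y)+t\xi_\omega/y.$$
Dividing by $A(y)$ and using (12), we get $t\xi_\omega/\omega\le e^t-1+o(1)$. Taking $t$ small and of either sign shows that $\xi_\omega/\omega\to1$. Finally, $\ln|v^*(\xi_\omega)|=B(y)-y\xi_\omega\ge-y\xi_\omega$. $\Box$

### 4.5 Proof of the upper bounds in Theorem 3.2

The set $[\mu_0,\mu_1]\times\mathcal U_T$ is compact when $\mathcal U_T$ carries the weak topology. The map $(\mu,P)\mapsto G$ is continuous for the supremum norm, and injective by Theorem 2.1. Hence $\|G-\tilde G\|_\infty\to0$ forces $d=|\mu-\tilde\mu|\to0$ uniformly, so Proposition 3.1 applies. If $d\ge n^{-1/2}$, then $2L\le\ln n$. Thus (2) and (4) give the upper bound in (ii), the loss being bounded.

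For (i), it suffices by (3) to show that the maximum likelihood density $\hat g$, which exists by compactness, satisfies
$$\mathbb P\big(H(\hat g,g)>C\ln n/\sqrt n\big)\le5e^{-c\ln^2n}\tag{14}$$
uniformly in the parameters.

By Theorem 3.1 of Ghosal and van der Vaart (2001), the mixtures $f$ with $P\in\mathcal B_T$ can be covered by $\exp\{C\ln^2(1/\tau)\}$ brackets $[l,u]$ with $l\ge0$ and $\int(u-l)\le\tau$, for small $\tau$. Suppose that $f,\tilde f$ lie in one bracket and $|\mu-\tilde\mu|\le\tau$. Then $\|F-\tilde F\|_\infty\le\tau$, and so
$$e^{-C\tau}\psi'(F)\,l\le\tilde g\le e^{C\tau}\psi'(F)\,u.$$
This bracket has Hellinger size at most $C\sqrt\tau$. The Hellinger bracketing entropy $\mathcal H$ of the model therefore satisfies $\mathcal H(t)\le C\ln^2(1/t)$ for small $t$.

By Theorems 1 and 2 of Wong and Shen (1995), there are universal constants $c_2,c_3,c_4$ such that
$$\int_{\varepsilon^2/2^8}^{\sqrt2\varepsilon}\mathcal H^{1/2}(t/c_3)\,dt\le c_4\sqrt n\,\varepsilon^2\quad\text{implies}\quad\mathbb P(H(\hat g,g)\ge\varepsilon)\le5e^{-c_2n\varepsilon^2}.$$
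The condition holds for $\varepsilon=C\ln n/\sqrt n$, which proves (14). $\Box$

### 4.6 Proof of the lower bounds in Theorems 3.1 and 3.2

All three bounds come from one construction. It uses moment matching, a classical device for Gaussian mixtures (see Lepski et al., 1999), to hide a change of the distortion.

Let $\psi_\theta$, $\theta\in[\theta_0,\theta_1]$, be a family of distortions that is smooth on $[\theta_0,\theta_1]\times[0,1]$ and satisfies $\psi_\theta'>0$. Write $\psi=\psi_{\theta_0}$ and
$$D=-\frac{\partial_\theta\psi_\theta|_{\theta=\theta_0}}{\psi'},\qquad q=D'\circ\Phi=\sum_{j\ge0}q_je_j,$$
where the $e_j$ are the orthonormal Hermite polynomials of $\mathbb L^2(\phi)$. Since $D(0)=D(1)=0$, we have $q_0=0$.

**Lemma 4.2.** *There is $c_1>0$, depending only on the family, with the following property. Let $k\ge1$, $0<R\le\sqrt k/200$ and $\rho\in[e^{-k},1/2]$ satisfy*
$$\sum_{j>k}q_j^2\le\rho^2,\qquad(37\sqrt k/R)^k\le\rho^3\sqrt n.\tag{15}$$
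*Put $\delta=c_1/(\rho\sqrt n)$. There are laws $P,\tilde P$ on $[0,R]$, each with mass at least $1-\rho^2$ at $0$, such that the densities $g$ and $\tilde g$ associated with $(\theta_0,P)$ and $(\theta_0+\delta,\tilde P)$ satisfy $\int(\tilde g-g)^2/g\le1/(2n)$.*

The two sample laws then have Kullback divergence at most $1/2$, and hence total variation distance at most $1/2$. By Le Cam's two-point argument, the minimax risk is at least a constant times the distance between the two values of the parameter of interest.

To check (15), we use $q_{j+1}=\int q^{(j+1)}\phi/\sqrt{(j+1)!}$ and Parseval's formula, which give
$$|q_{j+1}|\le\frac1{2\pi}\int\frac{|\xi|^je^{-\xi^2/2}}{\sqrt{j!}}\,|(q')^*(\xi)|\,d\xi.\tag{16}$$

*Theorem 3.1.* Take $M_\theta(u)=(1-\theta)u+\theta u^2$, with $\theta_0=0$ and $\theta_1$ so small that all $M_\theta$ lie in $\mathcal M_{a,b}$. Then $\psi_\theta(u)=u+\theta u(1-u)$ and $q=2\Phi-1$. By (16),
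$$|q_{j+1}|\le\frac{\Gamma((j+1)/2)}{\pi\sqrt{j!}}\le2^{-j/2}.$$
Choose $\rho=2^{1-k/2}$, $R=T$ and $k=\lfloor(1-\gamma)\ln n/\ln\ln n\rfloor$. Then $(37\sqrt k/R)^k=n^{(1-\gamma)/2+o(1)}$ and $\rho=n^{-o(1)}$, so the lemma applies for large $n$. We obtain
$$\sup_{[0,1]}|M_\delta-M_0|=\delta/4=c\,2^{k/2}n^{-1/2}.$$
Since $(\ln2)/2>1/3$, a small $\gamma$ gives the lower bound.

*Theorem 3.2.* Take $\psi_\mu(u)=(1-e^{-\mu u})/(1-e^{-\mu})$ for $\mu\in[\mu_0,\mu_1]$. Then
$$D(u)=\frac1{\mu_0}\Big(\frac{e^{\mu_0u}-1}{e^{\mu_0}-1}-u\Big),$$
so $q'$ is a constant multiple of $\phi e^{\mu_0\Phi}$. A shift of the line of integration and (5) give, for every $y>0$,
$$|(q')^*(\xi)|\le C\exp\{-y|\xi|+y^2/2+\mu_0e^{y^2/2}\}.$$
Moreover,
$$|\xi|^je^{-\xi^2/2}/\sqrt{j!}\le e^{-(|\xi|-\sqrt j)^2/2}.$$
Indeed, on $(0,\infty)$ the logarithm of the left side has second derivative at most $-1$ and a nonpositive maximum at $\sqrt j$. Hence (16) gives
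$$|q_{j+1}|\le C\exp\{-y\sqrt j+y^2+\mu_0e^{y^2/2}\}.$$
Take $y=\sqrt{\ln k}$ and sum the squares over $j\ge k$. The first condition in (15) then holds with
$$\rho=\exp\{-\sqrt{k\ln k}+C\sqrt k\}.$$

For $\mathcal B_T$, choose $R=T$ and $k$ as above. Then $k\ln k\sim(1-\gamma)\ln n$, so
$$\delta=n^{-1/2}\exp\big\{(1+o(1))\sqrt{(1-\gamma)\ln n}\big\}.$$
As $\gamma$ is arbitrary, the lower bound in (i) follows.

For $\mathcal U_T$, choose $k=\lfloor(\ln n)/18\rfloor$ and $R=\sqrt k/200$. The second condition in (15) holds for large $n$ because $\ln7400<9$. Both laws have mean at most $\rho^2R\to0$, so they belong to $\mathcal U_T$. Since $\sqrt{k\ln k}\sim\sqrt{\ln n\,\ln\ln n/18}$ and $18<25$, the lower bound in (ii) follows. $\Box$

*Proof of Lemma 4.2.* Let $\sum_{j\le2k}c_jt^j$ be bounded by $1$ on $[0,R]$. By Bernstein's bound on ellipses, it is bounded by $(3+\sqrt8)^{2k}\le36^k$ on the disc $|t|\le R$. Thus $|c_j|\le36^kR^{-j}$, and
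$$\Big|\sum_{j\le k}c_j\sqrt{j!}\,q_j\Big|\le C(k+1)(36\sqrt k/R)^k\le C(37\sqrt k/R)^k.$$
The Hahn–Banach and Riesz theorems provide a signed measure $h$ on $[0,R]$, with total variation $\|h\|\le C(37\sqrt k/R)^k$, such that
$$\int t^jdh=\sqrt{j!}\,q_j\quad(0\le j\le k),\qquad\int t^jdh=0\quad(k<j\le2k).$$

The generating function of the Hermite polynomials gives
$$\frac{h*\phi}{\phi}=\sum_{j\ge0}\frac{\int t^jdh}{\sqrt{j!}}\,e_j.$$
The terms with $j>2k$ have total $\mathbb L^2(\phi)$ norm at most
$$\|h\|\Big(\sum_{j>2k}\frac{R^{2j}}{j!}\Big)^{1/2}\le\|h\|\Big(\frac{eR^2}{2k}\Big)^k\le C\Big(\frac{37e}{400}\Big)^k\le Ce^{-k}.$$
Therefore $h*\phi=(q+r)\phi$ with $\int r^2\phi\le C\rho^2$.

Since $q_0=0$, the positive and negative parts $h_+,h_-$ have the same mass. Put $\kappa=\delta\|h\|/2$. By (15), for $c_1$ small we have $\kappa\le\rho^2$, $\delta\le\rho^2$ and $\theta_0+\delta\le\theta_1$. With $P_0$ the point mass at $0$, define
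$$P=(1-\kappa)P_0+\delta h_-,\qquad\tilde P=(1-\kappa)P_0+\delta h_+.$$
Then $f\ge3\phi/4$, $\int|f-\phi|\le2\kappa$ and $\tilde f=f+\delta(q+r)\phi$. Integrating, we obtain uniformly on $\mathbb R$
$$F=\Phi+O(\rho^2),\qquad\tilde F=F+\delta D(F)+O(\delta\rho).$$

Differentiating the definition of $D$ gives $\partial_\theta\psi'_\theta|_{\theta_0}+D\psi''=-D'\psi'$. By Taylor's formula,
$$\psi'_{\theta_0+\delta}(\tilde F)=\psi'(F)\{1-\delta q+O(\delta\rho)\}.$$
Multiplying by $\tilde f$ and using that $q$ is bounded, we get
$$\tilde g-g=\psi'(F)\big\{\delta q(\phi-f)+O(\delta|r|\phi+\delta\rho f)\big\}.$$
As $|\phi-f|\le f$, we have $\int(\phi-f)^2/f\le2\kappa$. It follows that
$$\int\frac{(\tilde g-g)^2}g\le C\delta^2(\kappa+\rho^2)\le\frac{Cc_1^2}n,$$
where $C$ depends only on the family. A small $c_1$ completes the proof. $\Box$

### 4.7 Proof of Proposition 3.2

By (1), $f^*(\xi)=\mathbb E[e^{-i\xi Z}w_\mu(G(Z))]$. The function $(\mu,u)\mapsto w_\mu(u)$ is bounded and Lipschitz on $[\mu_0,\mu_1]\times[0,1]$, and $j/n=\hat G_n(Z_{(j)})$ almost surely. Hence, for every $\xi$ and large $n$,
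$$\mathbb E\Big|\frac1n\sum_je^{-i\xi Z_{(j)}}w_{\hat\mu}(j/n)-f^*(\xi)\Big|^2\le C\Big(\frac1n+\mathbb E\|\hat G_n-G\|_\infty^2+\mathbb E(\hat\mu-\mu)^2\Big)\le\frac{e^{3\sqrt{\ln n\,\ln\ln n}}}n,$$
by Massart's inequality and Theorem 3.2(ii). Parseval's formula then gives
$$\mathbb E\|\hat f_\omega-f_Y\|_2^2\le\frac K{2\pi}\,\omega^{-2r}+\frac{\omega e^{\omega^2}}n\,e^{3\sqrt{\ln n\,\ln\ln n}}.$$
For the chosen $\omega$, the last term equals $\exp\{-(1+o(1))(\ln n)^{2/3}\}$, which is negligible. $\Box$

## References

Coates, P. B. (1968), "The correction for photon 'pile-up' in the measurement of radiative lifetimes," *Journal of Physics E*, 1, 878–879.

Comte, F. and Rebafka, T. (2010), "Adaptive density estimation in the pile-up model involving measurement errors," arXiv:1011.0592. Journal version: *Electronic Journal of Statistics*, 6 (2012), 2002–2037.

Doğançay, K. (2005), "Blind compensation of nonlinear distortion for bandlimited signals," *IEEE Transactions on Circuits and Systems I*, 52, 1872–1882.

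Ghosal, S. and van der Vaart, A. W. (2001), "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *Annals of Statistics*, 29, 1233–1263.

Guerre, E. and Luo, Y. (2019), "Nonparametric identification of first-price auction with unobserved competition: a density discontinuity framework," arXiv:1908.05476.

Hayman, W. K. (1974), "The local growth of power series: a survey of the Wiman–Valiron method," *Canadian Mathematical Bulletin*, 17, 317–358.

Jorgensen, F. J. N. and Johnson, S. G. (2026), "Fundamental bounds and efficient estimation for dead-time-constrained event detection, with application to single-photon lidar," arXiv:2605.23210.

Jung, J. and Gao, C. (2026), "Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures," arXiv:2602.03202.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 113, 221–253.

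Massart, P. (1990), "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, 18, 1269–1283.

Mhaskar, H. N. and Saff, E. B. (1984), "Extremal problems for polynomials with exponential weights," *Transactions of the American Mathematical Society*, 285, 203–234.

Rebafka, T., Roueff, F., and Souloumiac, A. (2011), "Information bounds and MCMC parameter estimation for the pile-up model," *Journal of Statistical Planning and Inference*, 141, 1–16.

Schwarz, M. and Van Bellegem, S. (2010), "Consistent density deconvolution under partially known error distribution," *Statistics and Probability Letters*, 80, 236–241.

Wong, W. H. and Shen, X. (1995), "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Annals of Statistics*, 23, 339–362.
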